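# Earning the Top Score with Little Memory: A Tight Trade-off Between Window Length, Time and Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Episodic feedback can reward non-Markovian tasks, such as collecting several coins and then reaching a goal. In practice, it is often optimized over stationary policies that see only the last $m$ states. We determine what this restriction costs. Suppose a history-dependent policy earns the top score of a $K$-level coin task within $H$ steps with probability $e^{-L}\le 1/2$. We prove that in every finite MDP, and for every $T\ge H$, some stationary policy with window $m$ earns it within $T$ steps with probability at least
$$\exp\Big(-\tilde O\Big(\frac{H^2}{mT}+\sqrt{\frac{HL}{m}}+L\Big)\Big).$$
The hidden factor is polynomial in $K$ and $\log H$, and does not depend on the numbers of states and actions. A corridor with one coin shows that the exponent is optimal up to this factor.

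## 1 INTRODUCTION

A score given at the end of an episode can depend on everything the agent did. Chatterji et al. (2021) study such feedback with binary labels, and Elahi et al. (2025) extend it to $K$ levels. In the latter's grid-world, the agent gains one level per coin and receives the top level for collecting all coins and reaching a goal. An absorbing danger state must be avoided.

An optimal policy for this task remembers which coins it holds, and the regret analysis of Elahi et al. allows such policies. Their implementation, however, searches over stationary Markovian policies, and they mention windows of recent history as an extension. This raises a question that their analysis does not address. *How likely can such a policy be to earn the top score, and how much do a longer window and a longer episode help?*

The difficulty is that the agent may have to cross a region in opposite directions before and after taking a coin. Matching the occupancy measure of a good policy does not control the probability of a conjunction of events. The only general guarantee we know of is that the uniformly random policy loses at most a factor $|\mathcal A|^H$. Our contributions are as follows:

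- We construct a memoryless policy that visits any given sequence of waypoints in an arbitrary finite MDP. For fixed $K$, it turns success probability $1/2$ in $H$ steps into $e^{-\tilde O(\sqrt H)}$ in $H^{3/2}$ steps.
- We extend the guarantee to every window length and every longer horizon (Theorem 6).
- We prove a matching bound in all four parameters $H,T,m,L$ (Theorem 8).

## 2 RELATED WORK

Work on episodic and categorical feedback has concentrated on estimating the reward (Chatterji et al., 2021; Lee et al., 2024; Elahi et al., 2025). The loss studied here remains when the reward and the dynamics are known.

Markovian policies reproduce the occupancy measure of any policy (Derman and Strauch, 1966; Laroche et al., 2022), but memory helps for objectives evaluated on a single trajectory (Mutti et al., 2022). For submodular rewards, Wang et al. (2020) give an $O(H)$ approximation, Prajapat et al. (2024) study policy gradients, and Rohwedder and Zenklusen (2026) give an $O(\log H)$ approximation. The indicator of the top score is not submodular. Chatterjee et al. (2004) show that randomization can replace memory for certain infinite-horizon objectives.

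Memory can speed up the mixing of a Markov chain, but at most about quadratically (Chen et al., 1999). The term $H^2/T$ has the form of the Carne–Varopoulos bound, and our hard instance is analyzed with Carne's (1985) Chebyshev method. Our main work is the converse, for dynamics that may be irreversible and contain traps.

That proof borrows three ideas. The first is to control the logarithm of a supersolution, as in Moser's (1961) Harnack inequality. The second is that a portfolio generated by a concave function gains on closed price paths (Fernholz, 1999). The third is the string synchronizing sets of Kempa and Kociumaka (2019), of which Lemma 5 is a variant.

## 3 PRELIMINARIES

We consider a finite MDP $(\mathcal S,\mathcal A,P)$ with a fixed initial state $s_0$. Danger states are simply absorbing states.

**Assumption 1 (Coin Task).** There are $K-2\ge1$ distinct coin states, all different from $s_0$ and from a goal state. The top score is earned at the first time $\zeta$ at which the agent is at the goal and has visited every coin.

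A *window-$m$ policy* draws its action from a distribution that depends only on the last $m$ states, padded with a blank $\perp$ before time $0$. It has no clock and does not see past actions. Define
$$p^\star(H)=\sup_{\text{all policies}}\Pr(\zeta\le H),\qquad p_m(T)=\sup_{\text{window-}m\text{ policies}}\Pr(\zeta\le T).$$
The softmax policies of Elahi et al. are dense among window-$1$ policies, so their supremum is also $p_1(T)$. We assume $H\ge2$ throughout. We write $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$, and $P_\sigma f$ for its average under a stationary policy $\sigma$.

A *strategy* is a randomized history-dependent policy that may also choose its initial state and may stop. A measure $Q$ on finite state-action paths has *cost $b$* if some strategy generates each path $\tau$, and stops at its end, with probability at least $e^{-b}Q(\tau)$.

Let $\nu_Q(s,a)$ be the $Q$-integral of the number of times action $a$ is taken at $s$, and let $\nu_Q(s)=\sum_a\nu_Q(s,a)$. The policy *induced* by $Q$ is $\sigma_Q(a|s)=\nu_Q(s,a)/\nu_Q(s)$, chosen arbitrarily where $\nu_Q(s)=0$.

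## 4 EARNING THE TOP SCORE WITH A STATIONARY POLICY

We first treat memoryless policies and then reduce windows to that case. All proofs are in the supplementary material.

### 4.1 Algorithm Design and Analysis

In this subsection $P$ may be substochastic, and the missing mass kills the agent. Fix waypoints $c_0,\dots,c_k$, with consecutive ones distinct, and put $N=kH$.

**Assumption 2 (Feasible Route).** For some $\Lambda\ge\log N$, a policy $\pi$ started at $c_0$ achieves the following *good event* with probability at least $e^{-\Lambda}$. It visits $c_1,\dots,c_k$ in order within $H$ steps, passing through at most $n$ distinct states on the way. Additional visits to waypoints are allowed.

Leg $j$ runs from the end of leg $j-1$ to the next visit to $c_j$. Let $Q_j$ be its law conditional on the good event, and let $\mu_j=\nu_{Q_j}$.

Let $\pi_j$ be the following strategy, started at $c_{j-1}$. It privately simulates $\pi$ to the end of leg $j-1$, and stops at once if the simulation does not get there within $H$ steps. Otherwise it continues $\pi$ in the real MDP, stopping at $c_j$ or after $H$ steps. Let $\bar\mu_j(s)$ be its expected number of visits to $s$ at times below $H$. The reference measure $\mu=\sum_j(\mu_j+\bar\mu_j)$ has mass at most $2N$.

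The policy induced by $\sum_jQ_j$ can fail. If the legs cross a corridor rightward, leftward and rightward, it has a constant drift to the right, and the second leg takes exponential time. Our construction uses the fact that two legs which meet can be spliced into a closed loop. Loops have no net flow across any cut, so we let them control the contested states.

---

**Algorithm 1: Splice, Prune and Assign**

1. **Splice.** For $i<j$, take a proper prefix $u$ of leg $j$ that ends at a state $s$, and a suffix $u'$ of leg $i$ that starts at $s$ and has at least one step. Take also full legs $\tau_{i+1},\dots,\tau_{j-1}$. Give the loop $uu'\tau_{i+1}\cdots\tau_{j-1}$ the weight
$$\frac{Q_j(u\text{ is a proper prefix})\;Q_i(u'\text{ is a suffix})}{\mu(s)}\prod_{i<l<j}Q_l(\tau_l).$$
Sum over all choices to obtain a measure $Q_0$.
2. **Prune.** While some $s$ has $0<\nu_{Q_0}(s)<N^{-6}\mu(s)$, delete from $Q_0$ all loops through $s$.
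3. **Assign.** The *owner* $o(s)$ is $0$ if $\nu_{Q_0}(s)>0$. Otherwise it is an index $j\ge1$ maximizing $\mu_j(s)$.
4. **Output.** With $\sigma_j=\sigma_{Q_j}$, return
$$\sigma(\cdot|s)=\frac{N}{N+1}\,\sigma_{o(s)}(\cdot|s)+\frac1{(N+1)k}\sum_{j=1}^k\sigma_j(\cdot|s).$$

---

The first lemma says that the loops have small cost, and that a leg rarely loses control of a region that the loops rarely visit.

**Lemma 1.**

(a) For $j\ge1$, $Q_j$ has cost $\Lambda$. The measure $Q_0$ has cost $k\Lambda+2\log N$ and mass at most $N/2$. Each of its loops starts and ends at the same waypoint, has at most $N$ steps, and visits at most $kn$ distinct states.

(b) For every $U\subseteq\mathcal S$ and $j\ge1$,
$$\mu_j\{s\in U:o(s)\ne j\}\le N^6\nu_{Q_0}(U)+2N^{-2}.$$

To analyze $\sigma$, we treat a hitting probability $f$ as a price and bet on it within a band of values. For $f\ge0$ and $\theta,w>0$, define
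$$v=\theta+\min(f,\theta e^w),\qquad \eta=\frac{\mathbf 1\{f<\theta e^w\}}{2v},\qquad G(\tau)=\sum_{t<|\tau|}\log\frac{v(s_t)+v(s_{t+1})}{2v(s_t)}.$$
Here $G$ is the logarithmic gain from always keeping half of one's wealth in an asset with price $v$.

**Lemma 2.** If $Q$ has cost $b$ and $E$ is a set of paths with $\alpha=Q(E)>0$, then
$$\int_EG\,dQ\le\alpha\Big(b+\log\frac1\alpha\Big)+\sum_s\nu_Q(s)\,\eta(s)\,(P_{\sigma_Q}f-f)(s)+\int_{E^c}\sum_{t<|\tau|}(\eta f)(s_t)\,dQ.$$

The gain is nonnegative on every loop, and it is large on loops that cross the band. Hence few loops can cross. From now on, set
$$B=14k\Lambda,\qquad w=21B+7\sqrt{knB}.$$

**Lemma 3.** Let $f\ge0$ satisfy $P_\sigma f\le f$. Let $E$ contain every loop that visits $\{\theta e^{-w}<f<\theta e^w\}$, and suppose $Q_0(E)\ge N^{-9}$. Then the loops in $E$ that visit both $\{f\le\theta\}$ and $\{f\ge\theta e^w\}$ have mass at most $Q_0(E)/4$.

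If some leg were very unlikely under $\sigma$, iterating Lemma 3 would give a band that the leg must cross and that almost no loop visits. By Lemma 1(b), the leg would control nearly all of its route through that band and could cross it cheaply. This contradiction gives the following result.

**Proposition 4.** Under Assumption 2, the stationary policy $\sigma$, started at $c_0$, visits $c_1,\dots,c_k$ in order with probability at least
$$\exp\big(-\Gamma(\sqrt{n\Lambda}+\Lambda)\big),\qquad \Gamma=C_0k^3\log(kH),$$
where $C_0\ge 10$ is a universal constant.

### 4.2 Extension to Windows and Finite Horizons

We would like to group steps into blocks of length about $m$, which would divide $n$ by $m$. A window policy has no clock, so it must recognize block boundaries from the states themselves.

**Lemma 5.** Fix waypoints $c_0=s_0,c_1,\dots,c_k$ and $m\ge1$. One can assign to each time $t$ a word $W_t$, from a finite set, and choose a random set of *marked* words, with the following properties. A time is called marked if its word is.

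(a) $W_t$ determines $s_t$, and $(W_t,s_{t+1})$ determines $W_{t+1}$. If $s_t$ is a waypoint, then $W_t$ is marked and depends only on $s_t$.

(b) Consecutive marked times are at most $m$ apart. The last $m$ states determine the most recent marked word and all states since then.

(c) On any fixed trajectory of at most $H$ steps, the expected number of distinct marked words is $O(k+H/m)$.

The marked words are the states of a new MDP whose stationary policies can be run with window $m$. We apply Proposition 4 to it, with artificial killing to control the time.

**Theorem 6.** Under Assumption 1, suppose $p^\star(H)\ge e^{-L}$ with $L\ge\log2$. Then, for a universal constant $C$ and all $m\ge1$ and $T\ge H$,
$$p_m(T)\ge\exp\big(-CK^7\log^2(KH)\,\Phi\big),\qquad\text{where }\ \Phi=\frac{H^2}{mT}+\sqrt{\frac{HL}{m}}+L.$$

## 5 A MATCHING HARD INSTANCE

### 5.1 Setting

Let $H\ge2m$ and $\ell=\lfloor H/(2m)\rfloor$. The environment is a corridor with positions $0,\dots,\ell$. Position $x$ consists of states $(x,1),\dots,(x,m)$, which are traversed in order regardless of the actions.

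At $(x,m)$ the agent chooses a neighboring position $x'$. It moves to $(x',1)$ with probability $e^{-L/(2\ell)}$, and otherwise falls into the danger state. The start and the goal are both $(0,1)$, and the single coin is at $(\ell,1)$.

### 5.2 Results

The window at $(x,m)$ reveals only $x$. Every window-$m$ policy therefore moves between positions as a killed nearest-neighbor Markov chain.

**Lemma 7.** For any nearest-neighbor chain on $\{0,\dots,\ell\}$ started at $0$, let $R$ be the first return time to $0$ after visiting $\ell$. For all $\lambda>0$,
$$\mathbb Ee^{-\lambda R}\le4e^{-2\ell\sqrt{2\lambda}}.$$

**Theorem 8.** For $H\ge2m$ and $L\ge\log 2$, this instance has $p^\star(H)=e^{-L}$ and $p_m(T)\le e^{-\Phi/28}$ for every $T\ge H$.

Further coins can be placed on a forced entrance path at the price of $O(K)$ steps. Thus, for fixed $K$, the worst-case exponent is $\Phi$ up to a factor $O(\log^2H)$. When $p^\star(H)=1/2$, the worst-case probabilities are:

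| | $T=H$ | $H\le T\le H\sqrt{H/m}$ | $T\ge H\sqrt{H/m}$ |
|---|---|---|---|
| $p_m(T)$ | $e^{-\tilde\Theta(H/m)}$ | $e^{-\tilde\Theta(H^2/(mT))}$ | $e^{-\tilde\Theta(\sqrt{H/m})}$ |

At first, time and window length are interchangeable, since only the product $mT$ matters. Beyond $T\approx H\sqrt{H/m}$, exposure to danger is the bottleneck and only a longer window helps.

## 6 CONCLUSION AND FUTURE WORK

We determined the worst-case exponent of the probability with which a stationary window policy can complete a coin task, up to factors polynomial in $K$ and $\log H$. The guarantee concerns the best policy in the class, and we do not claim that policy gradient finds it. The dependence on $K$ has not been optimized. We also leave open the sharp behavior as $p^\star(H)\to1$, and tasks in which a coin can be collected at any of many states.

## Appendix A. Supplementary Material

### A.1 Proof of Lemma 1

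**(a)** The probability that $\pi_j$ generates $\tau$ and stops is at least the probability that the good event occurs with leg $j$ equal to $\tau$. This is at least $e^{-\Lambda}Q_j(\tau)$.

A loop starts and ends at $c_{j-1}$ and consists of at most $k$ pieces of legs. This bounds its length and its number of distinct states. Before pruning, the loops spliced at $s$ have total weight
$$\omega(s)=\sum_{i<j}\frac{\mu_i(s)\mu_j(s)}{\mu(s)}\le\frac12\sum_j\mu_j(s),$$
with $\omega(s)=0$ if $\mu(s)=0$. The total mass is therefore at most $N/2$.

To bound the cost, consider the following strategy, which stops whenever an instruction cannot be carried out.

1. Choose $(i,j,t)$ uniformly with $i<j$ and $0\le t<H$. There are at most $N^2$ choices.
2. Run $\pi_j$ for $t$ steps, arriving at some $s$.
3. Draw a fictitious history $\tilde u$ of fewer than $H$ steps that ends at $s$, with probability $\Pr(\pi_i\text{ generates }\tilde u)/\bar\mu_i(s)$. Continue $\pi_i$ from $\tilde u$ until it would stop.
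4. Run $\pi_{i+1},\dots,\pi_{j-1}$ in turn, and stop.

For $|u|=t$, step 2 produces $u$ with probability at least $e^{-\Lambda}Q_j(u\text{ is a proper prefix})$. Step 3 produces $u'$ with probability at least
$$\sum_{\tilde u}\frac{e^{-\Lambda}Q_i(\tilde uu')}{\bar\mu_i(s)}\ge\frac{e^{-\Lambda}Q_i(u'\text{ is a suffix})}{\mu(s)}.$$
Each full leg in step 4 costs a further factor $e^{-\Lambda}$. So the cost is $k\Lambda+2\log N$, and pruning only decreases the measure.

**(b)** Let $Z=\{\nu_{Q_0}>0\}$ after pruning. On $Z$ we have $\mu_j\le\mu\le N^6\nu_{Q_0}$, which gives the first term.

Each state triggers at most one deletion, of mass at most $N^{-6}\mu(s)$. Every loop spliced outside $Z$ has been deleted, so $\omega(Z^c)\le2N^{-5}$. If $s\notin Z$ has owner $i\ne j$, then $\mu_j(s)^2\le\mu_i(s)\mu_j(s)\le\omega(s)\mu(s)$. By Cauchy–Schwarz, these states have $\mu_j$-mass at most $\sqrt{2N^{-5}\cdot2N}=2N^{-2}$. ∎

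### A.2 Proof of Lemma 2

For all $s,s'$,
$$\frac{v(s)+v(s')}{2v(s)}\le1+\eta(s)\big(f(s')-f(s)\big).$$
Indeed, if $f(s)<\theta e^w$ then $v(s')-v(s)\le f(s')-f(s)$, and otherwise $v(s')\le v(s)$.

Put $A(s,a)=\eta(s)(P_af-f)(s)$. Since $\eta f\le1/2$ and $P$ is substochastic,
$$\sum_{s'}P(s'|s,a)\frac{v(s)+v(s')}{2v(s)}\le1+A(s,a)\le e^{A(s,a)}.$$
Let $M=G-\sum_tA(s_t,a_t)$. Under any strategy, $e^M$ evaluated on the path so far, and set to zero after killing, is a nonnegative supermartingale started at $1$. Optional stopping gives $\int e^M dQ\le e^b$. By Jensen's inequality,
$$\int_EM\,dQ\le\alpha\big(b+\log(1/\alpha)\big).$$

The integral of $\sum_tA(s_t,a_t)$ over all paths is $\sum_{s,a}\nu_Q(s,a)A(s,a)$, which is the second term in the lemma. Since $A\ge-\eta f$, removing $E^c$ from this integral increases it by at most the third term. ∎

### A.3 Proof of Lemma 3

We record three facts. By the definition of $\sigma$, if $f\ge0$ and $P_\sigma f\le f$, then
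$$P_{\sigma_{o(s)}}f(s)\le(1+1/N)f(s),\qquad P_{\sigma_j}f\le2N^2f\quad(j\ge1).\tag{1}$$
By the definition of $\eta$,
$$\eta f\le\tfrac12\ \text{ everywhere},\qquad \eta f\le\tfrac12e^{-w}\ \text{ outside }\{\theta e^{-w}<f<\theta e^w\}.\tag{2}$$
With $d_t=\frac12\log\big(v(s_{t+1})/v(s_t)\big)$,
$$G=\sum_td_t+\sum_t\log\cosh d_t.\tag{3}$$

**Upper bound on the gain.** Apply Lemma 2 to $Q_0$, with $\alpha=Q_0(E)$. Every state on a surviving loop has owner $0$. By (1), (2) and Lemma 1(a), the last two terms in Lemma 2 total at most $\alpha/2+N^2e^{-w}$. This is at most $\alpha$, since $w\ge12\log N$. Hence
$$\int_EG\,dQ_0\le\alpha(k\Lambda+11\log N+1)\le\alpha B.$$

**Lower bound on the gain.** On a loop, the first sum in (3) vanishes, so $G\ge0$.

A crossing loop, read cyclically, has a segment along which $v$ rises from at most $2\theta$ to at least $\theta e^w$. At most $kn$ steps of this segment set a new maximum of $v$, because each ends at a new state. Their values $d_t$ sum to at least
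$$x=\tfrac12(w-\log2)\ge10B+3.5\sqrt{knB}.$$
By convexity and the inequality $\log\cosh z\ge\frac25\min(z^2,z)$ for $z\ge0$,
$$G\ge kn\log\cosh\frac{x}{kn}\ge\frac25\min\Big(\frac{x^2}{kn},x\Big)\ge4B.$$
The crossing loops in $E$ therefore have mass at most $\alpha/4$. ∎

### A.4 Proof of Proposition 4

Let $I=\lceil10\log_2N\rceil$ and $J=4I+2$. Fix $j$, and let $f(s)$ be the probability that $\sigma$ reaches $c_j$ from $s$. Then $f(c_j)=1$ and $P_\sigma f\le f$. We claim that
$$f(c_{j-1})\ge e^{-kJw}.\tag{4}$$
Given (4) for every $j$, the strong Markov property gives success probability at least $e^{-k^2Jw}$. This proves the proposition, since $J=O(\log N)$ and $w=O(k(\Lambda+\sqrt{n\Lambda}))$.

Suppose that (4) fails.

**A range of values containing no waypoint.** Consider the $k$ disjoint intervals $(e^{-iJw},e^{-(i-1)Jw})$ for $1\le i\le k$. They contain neither $f(c_{j-1})$ nor $f(c_j)$, and there are at most $k-1$ other waypoints. So one of the intervals contains no value $f(c_l)$. Write it as $(\theta_0,\theta_J)$, where $\theta_i=\theta_0e^{iw}$. Then $f(c_{j-1})\le\theta_0$ and $f(c_j)\ge\theta_J$.

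**Loops rarely reach its middle.** For $0\le i\le I$, let $E_i$ be the set of loops on which
$$\max f\ge\theta_{2i}\quad\text{and}\quad\min f\le\theta_{J-2i}.$$
These sets decrease with $i$. Let $i<I$ and suppose $Q_0(E_i)\ge N^{-9}$. A loop in $E_{i+1}$ starts at a waypoint, where either $f\le\theta_0$ or $f\ge\theta_J$.

- In the first case, it is a crossing loop in the sense of Lemma 3 for $\theta=\theta_{2i+1}$.
- In the second case, it is a crossing loop for $\theta=\theta_{J-2i-1}$.

For both values of $\theta$, the set $E_i$ contains every loop that visits $\{\theta e^{-w}<f<\theta e^w\}$. Two applications of Lemma 3 give $Q_0(E_{i+1})\le Q_0(E_i)/2$.

Since $Q_0(E_0)\le N/2$, it follows that $Q_0(E_I)<N^{-9}$. Every loop that visits $U=\{\theta_{2I}<f<\theta_{2I+2}\}$ belongs to $E_I$, so $\nu_{Q_0}(U)\le N^{-8}$. By Lemma 1(b),
$$\mu_j\{s\in U:o(s)\ne j\}\le3N^{-2}.\tag{5}$$

**Leg $j$ gains too much.** Apply Lemma 2 to $Q_j$, with $\theta=\theta_{2I+1}$ and $E$ the set of all paths. Each path starts where $v\le2\theta$ and ends where $v\ge\theta e^w$. By (3), $G\ge\frac12(w-\log2)\ge10B$.

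On the right side of Lemma 2, the first term is $\Lambda$ and the third is zero. By (1), (2) and (5), the second term receives

- at most $H/(2N)\le1/2$ from states owned by $j$,
- at most $3N^{-2}\cdot N^2=3$ from the other states in $U$, and
- at most $HN^2e^{-w}\le1$ from the remaining states.

Thus $10B\le\Lambda+5$. This is impossible, because $B=14k\Lambda$ and $\Lambda\ge\log2$. ∎

### A.5 Proof of Lemma 5

For $m<8$, take $W_t=s_t$ and mark every word. Otherwise let $r=\lfloor m/8\rfloor$.

The *record* at time $t$ is the sequence of states from the latest waypoint visit through time $t$, preceded by infinitely many blanks. Let $W_t$ be its last $4r$ letters and $U_t$ its last $3r$ letters.

Call a word *periodic* if it has a period at most $r$. The theorem of Fine and Wilf (1965) states that a word with periods $q,q'$ and length at least $q+q'-\gcd(q,q')$ has period $\gcd(q,q')$. Consequently:

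(∗) If two periodic factors of a word overlap in at least $2r$ letters, their union is periodic.

It also follows that a periodic word of length $4r$ has a unique two-sided extension with period at most $r$.

Order all words of length $3r$ uniformly at random. Mark a word of length $4r$ if any of the following holds:

- **(M0)** Its last letter is a waypoint.
- **(M1)** Its $r+1$ factors of length $3r$ are distinct, and the smallest is the first or the last.
- **(M2)** Its last factor of length $3r$ is periodic, and the preceding one is not.
- **(M3)** It is periodic, and it is lexicographically first among the length-$4r$ factors of its periodic extension.

Property (a) is immediate.

**(b)** Suppose none of the times $t,\dots,t+4r$ is marked. By (M0), the record only grows during this stretch. By (M2), the periodic words among $U_t,\dots,U_{t+4r}$ form an initial segment. There are two cases.

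In the first case, $U_t,\dots,U_{t+2r}$ are all periodic, and so is their union by (∗). Then $W_{t+r},\dots,W_{t+2r}$ include every length-$4r$ factor of its periodic extension. One of them satisfies (M3).

In the second case, none of $U_{t+2r},\dots,U_{t+4r}$ is periodic. Any $r+1$ consecutive ones are then distinct, since $U_i=U_{i+q}$ with $1\le q\le r$ forces period $q$. Let $U_i$ be smallest in this range. If $i\ge t+3r$, then $W_i$ satisfies (M1). Otherwise $W_{i+r}$ does.

Both cases are contradictions. Time $0$ is marked, so the latest marked time is always at most $4r$ steps ago. Each $W_i$ is determined by the $4r$ states ending at time $i$. Hence the last $8r\le m$ states suffice.

**(c)** At most $k+1$ words of type (M0) occur. Each time satisfies (M1) with probability at most $2/(r+1)$.

Suppose $U_t$ and $U_{t'}$ are periodic, with $0<t'-t<r$. The word $U_{t'}$ contains no blank, since its blanks form a prefix and periodicity would then make every letter blank. So the record is not reset in $(t,t']$, and (∗) applies. It shows that $t'$ does not satisfy (M2), and that $W_t=W_{t'}$ if both satisfy (M3).

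Any $r$ consecutive times therefore contribute at most one distinct word of each of these two types. The expected total is at most $k+3+4H/r$. ∎

### A.6 Proof of Theorem 6

Let $k=K-1$. For some ordering $c_1,\dots,c_{k-1}$ of the coins, with $c_0=s_0$ and $c_k$ the goal, the waypoints can be visited in order within $H$ steps with probability at least $e^{-L}/k!$. By dynamic programming, this is achieved by a deterministic policy $\pi$ that depends only on the time, the leg and the state.

By Lemma 5(c), Markov's inequality and averaging, we can fix a marking and an integer $n=O(k+H/m)$ with the following property. With probability at least $e^{-L}/(2k!)$, the policy $\pi$ completes the route within $H$ steps while meeting at most $n$ distinct marked words. Call such trajectories *good*, and put
$$L_0=L+\log(2k!)+\log(kH),\qquad x=T/H.$$

**The block MDP.** A *block* is the part of a trajectory between consecutive marked times. Define an MDP whose states are the marked words. An action is a deterministic rule for playing one block, based on the states seen in it. For $\lambda\ge0$, the transition probability to $W'$ is
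$$\mathbb E\big[e^{-\lambda\cdot\text{block length}}\,\mathbf 1\{\text{the block ends at }W'\}\big].$$
This corresponds to surviving each original step with probability $e^{-\lambda}$. By Lemma 5, it is a finite substochastic MDP in which each waypoint is a single state.

A stationary randomized policy of the block MDP can be run with window $m$. At each step, draw the action from its conditional law in the original MDP, given the latest marked word and the states since then. By induction this preserves the law of the state sequence, and by Lemma 5(b) it uses only the window.

Conversely, a history-dependent policy of the block MDP can imitate $\pi$. After each transition, it privately samples the interior of the block from its conditional law given the rule, the endpoints and survival.

**Case $x\ge6\Gamma$.** Set
$$y=\max\big(L_0,\ 36\Gamma^2n/x^2\big),\qquad\lambda=y/H.$$
A good trajectory has at most $H$ blocks and survives with probability at least $e^{-y}$. So the block MDP satisfies Assumption 2 with $\Lambda=2y$. Proposition 4 gives a window-$m$ policy with
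$$\mathbb Ee^{-\lambda\zeta}\ge e^{-D},\qquad D=2\Gamma(\sqrt{ny}+y).$$
Our choices ensure $xy/2\ge3\Gamma y$ and $xy/2\ge3\Gamma\sqrt{ny}$. Hence $\lambda T=xy\ge\frac32D\ge D+1$, and
$$\Pr(\zeta\le T)\ge e^{-D}-e^{-\lambda T}\ge\tfrac12e^{-D}.$$
Moreover, $y\le L_0+6\Gamma n/x$ and $\sqrt{ny}\le\sqrt{nL_0}+6\Gamma n/x$. Therefore
$$\log\frac1{p_m(T)}\le\frac{24\Gamma^2n}{x}+2\Gamma\big(\sqrt{nL_0}+L_0\big)+1.\tag{6}$$

**Case $1\le x<6\Gamma$.** Consider the following stationary block policy. At each marked time it draws a uniform label $(j,t)\in\{1,\dots,k\}\times\{0,\dots,H-1\}$. It then plays the block as $\pi$ would in leg $j$ starting at time $t$, acting arbitrarily past time $H$.

Take a good trajectory of $\pi$, and label each block by its leg and starting time. Erase loops within each leg as follows: keep the leg's last block that starts at the current word, move to that block's final word, and repeat. This leaves a sequence $\xi$ of at most $kn$ labeled blocks. By Lemma 5(a), they concatenate to a trajectory with the same block boundaries, which completes the route within $H$ steps.

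The labels and states in $\xi$ determine its actions. Let $q(\xi)$ be the product of its transition probabilities. To produce a good trajectory with erasure $\xi$, the policy $\pi$ must make these transitions at specified distinct times. This has probability at most $q(\xi)$.

The stationary policy produces $\xi$ with probability at least $(kH)^{-kn}q(\xi)$. These events are disjoint for distinct $\xi$, because each $\xi$ stops at its first block with leg label $k$ that ends at $c_k$. Summing over $\xi$ gives
$$\log\frac1{p_m(T)}\le kn\log(kH)+L_0\le\frac{6\Gamma^2n}{x}+L_0,$$
so (6) holds in this case too.

Finally, $\Gamma=C_0k^3\log(kH)$, $n=O(k(1+H/m))$ and $L_0=O(kL\log(kH))$. Substituting into (6), and using $L\ge\log2$ and $x\ge1$, proves the theorem. ∎

### A.7 Proof of Lemma 7

Let $\Pi$ be the transition matrix and $\beta=e^{-\lambda}$. Let $g=\sum_t\beta^t\Pi^t(0,0)$, and let $g'$ be the same sum restricted to walks that avoid $\ell$. By the strong Markov property,
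$$g-g'=g\,\mathbb E\beta^R.$$

Define the symmetric matrix $S(x,y)=\sqrt{\Pi(x,y)\Pi(y,x)}$. A closed walk on a path crosses each edge equally often in both directions, so it has the same weight under $S$ and $\Pi$. In particular, $\operatorname{tr}S^{2t}\le\ell+1$ for all $t$, which gives $\|S\|\le1$.

Let $M=\mathrm{Id}-\beta S$, which is positive definite, and let $e_0$ be the indicator vector of position $0$. Then
$$g=e_0^\top M^{-1}e_0,\qquad g'=\max\{2e_0^\top z-z^\top Mz:\ z_\ell=0\}.$$

Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put $q(x)=\mathsf T_\ell(x)/\mathsf T_\ell(1/\beta)$. The quotient $(1-q(x))/(1-\beta x)$ is a polynomial of degree $\ell-1$. Hence $z=M^{-1}(\mathrm{Id}-q(S))e_0$ has $z_\ell=0$. Since $|\mathsf T_\ell|\le1$ on $[-1,1]$,
$$g'\ge e_0^\top M^{-1}\big(\mathrm{Id}-q(S)^2\big)e_0\ge\big(1-\mathsf T_\ell(1/\beta)^{-2}\big)g.$$
Thus $\mathbb E\beta^R\le\mathsf T_\ell(e^\lambda)^{-2}$. Because $e^\lambda\ge\cosh\sqrt{2\lambda}$, we have
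$$\mathsf T_\ell(e^\lambda)\ge\cosh\big(\ell\sqrt{2\lambda}\big)\ge\tfrac12e^{\ell\sqrt{2\lambda}},$$
which proves the lemma. ∎

### A.8 Proof of Theorem 8

Success requires at least $2\ell$ moves between positions. Walking straight out and back uses exactly that many and takes $2\ell m\le H$ steps. Hence $p^\star(H)=e^{-L}$, and $X=\log(1/p_m(T))$ satisfies $X\ge L$.

Fix a window-$m$ policy, and let $R$ be the round-trip time of its position chain with the danger removed. Its success probability is
$$\mathbb E\big[e^{-LR/(2\ell)}\,\mathbf 1\{R\le T/m\}\big].$$
We bound this in two ways, using $\ell\ge H/(4m)$.

Lemma 7 with $\lambda=L/(2\ell)$ gives the bound
$$4e^{-2\sqrt{\ell L}}\le4e^{-\sqrt{HL/m}}.$$
Markov's inequality and Lemma 7 with $\lambda=2(\ell m/T)^2$ give
$$\Pr(R\le T/m)\le4e^{-2\ell^2m/T}\le4e^{-H^2/(8mT)}.$$

Since $X\ge\log2$, we have $X+\log4\le3X$. Therefore $\sqrt{HL/m}\le3X$ and $H^2/(mT)\le24X$. Together with $L\le X$, this gives $\Phi\le28X$. ∎
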